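# Eigenstate correlations in the delocalized phase on random regular graphs: a proof without supersymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenfunction correlations are studied in the Anderson model with box-distributed disorder on random regular graphs of fixed degree $d\ge3$. Tikhonov and Mirlin expressed these correlations in the delocalized phase through Green functions of the infinite Bethe lattice. In particular, they found that $N$ times the inverse participation ratio tends to $3\langle\rho^2\rangle/\langle\rho\rangle^2$, where $N$ is the number of sites and $\rho$ is the local density of states. We prove these relations for one eigenfunction and for two, as $N\to\infty$ at fixed distance. The proof applies at every delocalized energy and any disorder strength, with energies resolved to a fixed multiple of the level spacing. The critical point, the localized phase and the level statistics are not treated.

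## I. Introduction

The Anderson model on a random regular graph (RRG) is the finite, boundary-free counterpart of the Bethe-lattice model of Ref. [2]. The central analytical result of Tikhonov and Mirlin [1] is that, in the delocalized phase, eigenfunction correlations on a large RRG are given by Bethe-lattice correlation functions. This extends earlier work on sparse matrices [3] and implies the ergodic $1/N$ scaling of the inverse participation ratio (IPR). The derivation evaluates a formal integral over functions of a supervector on a manifold of saddle points, without error estimates.

Mathematically, extended states on the tree are known at weak disorder [4], as is quantum ergodicity on the corresponding finite graphs [5]. For Gaussian disorder and large degree, Ref. [6] locates a mobility edge on RRG, using eigenfunctions averaged over macroscopic windows. Without disorder, Backhausz and Szegedy [7] showed by an entropy argument that eigenvectors are locally Gaussian, up to a possible loss of variance; see also Ref. [8].

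The closest work is the preprint [9] on level statistics at weak disorder. It combines a quantitative stability theory near the clean solution, a local law, and the entropy method conditioned on the potential. It obtains Gaussian amplitudes at a site, with no loss of second moments. The relations of Ref. [1] also require fourth moments, arbitrary distances, two energies, and disorder up to the transition. We know of no earlier proof of them.

Our goal is a short proof in this generality. It has four steps.

1. One Cauchy–Schwarz inequality shows that the self-consistency equation has at most one non-real solution. This replaces the stability theory and needs no small parameter.
2. Compactness carries this solution down to the scale of the level spacing, with no error terms to track.
3. A switching of edges bounds the fifth moment of eigenfunctions.
4. The entropy method, phrased as an estimation problem, ends in a linear functional equation. This gives Gaussian statistics at all distances at once.

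Several ingredients are borrowed. Hyperbolic distance was applied to the tree recursion in Ref. [10], and the tail bootstrap in step 1 is a variant of Ref. [11]. Switching is a standard route to local laws [12]. The counting and Gaussian smoothing in step 4 come from Refs. [7, 13]. Conditioning on the potential, and removing the mean by a small shift of the potentials, appear in Ref. [9].

Section II defines the model. Section III states and proves the theorem, and Sec. IV summarizes.

## II. Model

Fix $d=m+1\ge3$ and $W>0$. Let $H=A+V$, where $A$ is the adjacency matrix of a uniform simple $d$-regular graph on $N$ sites, and the $V_x$ are independent and uniform on $[-W/2,W/2]$. The eigenvalues are $\lambda_k$, the real normalized eigenfunctions are $\psi_k$, and $N_I$ is the number of levels in $I$. Brackets denote averages. Positive constants $c,C$ do not depend on $N$.

In the proofs we use the pairing model, a uniform matching of the $dN$ half-edges. Its graph is simple with probability bounded below, and is then uniform [14]. All but $o(N)$ of its neighborhoods of any fixed radius are trees, with high probability.

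Let $G=(H-z)^{-1}$ with $\eta=\operatorname{Im}z>0$. The Ward identity reads $\sum_y|G_{xy}|^2=\operatorname{Im}G_{xx}/\eta$. By the Schur formula, $G_{xx}=(V_x-\zeta)^{-1}$ with $\zeta$ independent of $V_x$. Averaging over $V_x$ alone gives the Wegner bounds [15]

$$
P(|G_{xx}|>t)\le\frac2{Wt},\qquad \langle\operatorname{Im}G_{xx}\rangle\le\frac\pi W,\qquad\langle1_I(H)_{xx}\rangle\le\frac{|I|}W. \tag{1}
$$

Varying $V_x$ changes $N_I$ by at most one, so $\langle N_I^p\rangle\le (N|I|/W)\langle(N_I+1)^{p-1}\rangle$. Thus all moments of $N_I$ are bounded when $|I|=1/N$.

On the infinite $d$-regular tree with root $o$, denote the Green function by $g$. For neighbors $x,y$, let $\Gamma_{y\to x}$ be the Green function at $y$ when $x$ is deleted. Its law solves the self-consistency equation

$$
\Gamma\overset{\rm law}=\Big(V-z-\sum_{i=1}^m\Gamma_i\Big)^{-1}, \tag{2}
$$

where the $\Gamma_i$ are independent copies of $\Gamma$.

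An energy $E$ is **delocalized** if $\operatorname{Im}\Gamma(E+i\eta)$ does not tend to zero in probability as $\eta\downarrow0$. This is the symmetry-breaking criterion of Ref. [1].

We need two identities on the tree. Let $D$ be a finite subtree in which every site has degree $d$ or $1$, and let $\partial D$ be its set of leaves. For the restriction $g_D$, the matrix $g_D^{-1}$ equals $H_D-z$, except that its diagonal entry at a leaf $y$ with neighbor $x\in D$ is $1/\Gamma_{y\to x}$. Hence

$$
\operatorname{Im}g_D=g_D\,\Delta\, g_D^*,\qquad \det g_D=g_{oo}\prod_{y\in D\setminus o}\Gamma_{y\to\text{parent}}\quad(o\in D). \tag{3}
$$

Here $\Delta$ is diagonal, with entries $\eta$ inside $D$ and $\operatorname{Im}\Gamma/|\Gamma|^2$ at leaves. For real $\phi$ and $z=E+i\eta$, inversion gives

$$
\phi^T(\operatorname{Im}g_D)^{-1}\phi=\sum_{x\in D\setminus\partial D}\Big[\frac{((H-E)\phi)_x^2}\eta+\eta\phi_x^2\Big]+\sum_{y\in\partial D}J_y(\phi),\qquad
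J_y(\phi)=\frac{|\phi_y+\Gamma_{y\to x}\phi_x|^2}{\operatorname{Im}\Gamma_{y\to x}}. \tag{4}
$$

Each $J_y$ is positive definite in $(\phi_x,\phi_y)$.

## III. Wavefunction correlations

### A. Main result

Let $O_{kl}(r)$ be the mean of $\psi_k(x)^2\psi_l(y)^2$ over the endpoints $x,y$ of all non-backtracking paths of length $r$. The IPR of $\psi_k$ is $NO_{kk}(0)$. For energy windows $I,I'$, define

$$
\alpha(r)=\frac{\big\langle\sum_{k}O_{kk}(r)\big\rangle}{\langle N_I\rangle},\qquad
\beta(r)=\frac{\big\langle\sum_{k\ne l}O_{kl}(r)\big\rangle}{\big\langle\sum_{k\ne l}1\big\rangle},
$$

where the sums run over $\lambda_k\in I$ and $\lambda_l\in I'$. These are the correlation functions of Ref. [1], with the delta functions broadened to $I$ and $I'$.

At a delocalized energy, put $\rho_{xy}(E)=\pi^{-1}\operatorname{Im}g_{xy}(E+i0)$ and $\nu(E)=\langle\rho_{oo}(E)\rangle$. By Lemma 1 below, the limit exists in probability and has all moments, and $\nu(E)>0$. For tree sites $0,r$ at distance $r$, set

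$$
a(r)=\frac{\langle\rho_{00}(E)\rho_{rr}(E)+2\rho_{0r}(E)^2\rangle}{\nu(E)^2},\qquad
b(r)=\frac{\langle\rho_{00}(E)\rho_{rr}(E')\rangle}{\nu(E)\nu(E')}. \tag{5}
$$

**Theorem.** *Fix $r\ge0$ and delocalized energies $E,E'$, possibly equal. Let the intervals $I,I'$ shrink to $E,E'$ as $N\to\infty$, with $N|I|$ and $N|I'|$ bounded away from zero. Then*

$$
\Big\langle\sum_k\big|N^2O_{kk}(r)-a(r)\big|\Big\rangle=o(N|I|),\qquad
\Big\langle\sum_{k\ne l}\big|N^2O_{kl}(r)-b(r)\big|\Big\rangle=o(N^2|I||I'|). \tag{6}
$$

*There is a constant $K_*=K_*(d,W,E,E')$ such that, if moreover $|I|,|I'|\ge K_*/N$, then*

$$
N^2\alpha(r)\to a(r),\qquad N^2\beta(r)\to b(r). \tag{7}
$$

At $r=0$ we recover $N^2\alpha(0)\to3\langle\rho_{00}^2\rangle/\nu^2$, and $\beta(0)/\alpha(0)\to1/3$ when $E=E'$.

In the notation $K_1=\langle g_{00}\bar g_{rr}\rangle$, $K_2=\langle|g_{0r}|^2\rangle$ of Ref. [1],

$$
2\pi^2\nu^2a(r)=\operatorname{Re}\big[K_1+2K_2-\langle g_{00}g_{rr}\rangle-2\langle g_{0r}^2\rangle\big],
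$$

and similarly for $b(r)$. The $r$-dependent formulas printed there omit the normalization $\nu^{-2}$, which is present in the IPR formula. They also factorize the averages of two retarded functions. Equation (5) keeps both exactly.

### B. Self-consistency equation

A *solution* at $z$, with $\operatorname{Im}z\ge0$, is a law on the closed upper half-plane that satisfies (2). We call it *complex* if $\operatorname{Im}\Gamma>0$ almost surely. For $\eta>0$ every solution is complex. For $\eta=0$, the probability $p=P(\operatorname{Im}\Gamma=0)$ obeys $p=p^m$, so every solution is either complex or real.

**Lemma 1.** *At each $z$ there is at most one complex solution. If $E$ is delocalized, then $\Gamma(z)$ converges in probability as $z\to E$ in the upper half-plane, and every moment of $|\Gamma(z)|$ and of $1/\operatorname{Im}\Gamma(z)$ is bounded near $E$. In particular, all energies near $E$ are delocalized.*

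*Proof. Moments.* For a complex solution put $\tau=1/\operatorname{Im}\Gamma$, and use indices $i$ and $ij$ for children and grandchildren. By Cauchy–Schwarz,

$$
\tau=\frac{|V-z-\sum\Gamma_i|^2}{\eta+\sum\operatorname{Im}\Gamma_i}\le C\min_i\tau_i+2\sum_i\frac{|\Gamma_i|^2}{\operatorname{Im}\Gamma_i}\le C\min_i\tau_i+2\sum_i\min_j\tau_{ij}.
$$

Hence $P(\tau>C't)\le d\,P(\tau>t)^2$. Iterating from any $t_0$ with $P(\tau>t_0)\le1/(2d)$ bounds every moment of $\tau$ in terms of $t_0$. The same follows for $|\Gamma|$ and $|g_{oo}|$, which are at most $\tau_1$.

*Uniqueness.* Take two complex solutions. Applying (2) to both coordinates with the same $V$ maps their compact convex set of couplings continuously into itself. By the Schauder–Tychonoff theorem there is an invariant coupling. We show that every invariant coupling has $\Gamma=\Gamma'$.

Take $d$ independent pairs $(\Gamma_i,\Gamma_i')$ from the coupling, and put

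$$
y_i=\operatorname{Im}\Gamma_i,\qquad q_i=|\Gamma_i-\Gamma_i'|^2/\operatorname{Im}\Gamma_i'.
$$

Let $\hat\Gamma_i=(V-z-\sum_{j\ne i}\Gamma_j)^{-1}$, and define $\hat\Gamma_i',\hat y_i,\hat q_i$ accordingly. Then

$$
\hat q_i=|\hat\Gamma_i|^2\frac{|\sum_{j\ne i}(\Gamma_j-\Gamma'_j)|^2}{\eta+\sum_{j\ne i}\operatorname{Im}\Gamma_j'}\le|\hat\Gamma_i|^2\sum_{j\ne i}q_j,\qquad \hat y_i\ge|\hat\Gamma_i|^2\sum_{j\ne i}y_j. \tag{8}
$$

The quantity $g=\hat\Gamma_i/(1-\Gamma_i\hat\Gamma_i)=(V-z-\sum_j\Gamma_j)^{-1}$ does not depend on $i$. Therefore

$$
\sum_i\frac{\hat q_i\,y_i}{|1-\Gamma_i\hat\Gamma_i|^2}\le|g|^2\sum_{i\ne j}y_iq_j\le\sum_j\frac{q_j\,\hat y_j}{|1-\Gamma_j\hat\Gamma_j|^2}.
$$

For each $i$, the hatted and unhatted pairs are independent and equally distributed. So the two ends have the same mean, which is finite by the moment bounds. Thus the first inequality in (8) is almost surely an equality.

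If $\eta>0$, this forces $q_j=0$. If $\eta=0$, it forces the $m\ge2$ independent ratios $(\Gamma_j-\Gamma_j')/\operatorname{Im}\Gamma_j'$ to coincide, so they equal a constant $\kappa$. The hatted ratio is then $\kappa\,\hat\Gamma_i/\overline{\hat\Gamma_i'}$, and it must also equal $\kappa$. Since $\hat\Gamma_i$ and $\overline{\hat\Gamma_i'}$ lie in opposite half-planes, $\kappa=0$.

*Convergence.* The laws of $\Gamma(z)$ are tight by (1). Their limit points as $z\to E$ are solutions at $E$, because the denominator in (2) is almost surely nonzero. So the continuous function $\langle\min(1,\operatorname{Im}\Gamma(z))\rangle$ has at most two limit values at $E$: zero, and that of the complex solution.

Half-discs are connected, so there is only one limit value, and it is nonzero by hypothesis. The laws thus converge to the complex solution, and one $t_0$ serves all $z$ near $E$. Finally, any limit law of $(\Gamma(z),\Gamma(z'))$ as $z,z'\to E$ is an invariant coupling. Hence $\Gamma(z)$ is Cauchy in probability. ∎

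### C. From the Bethe lattice to RRG

Write $K=N\eta$. Call an edge *good* if the $2\times2$ restriction of $\operatorname{Im}G(z)$ to it has both eigenvalues in $[\delta,1/\delta]$.

**Lemma 2.** *Let $E$ be delocalized and $0<\varepsilon<1/4$. There are $\delta,\eta_0,c,C>0$ such that, for $|\operatorname{Re}z-E|\le\eta_0$ and $0<\eta\le\eta_0$, at least a fraction $1-\varepsilon$ of the edges is good with probability at least $1-Ce^{-c\sqrt K}$.*

*Proof.* Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[2\delta,1/(2\delta)]$ and to $0$ outside $[\delta,1/\delta]$. Let $\Theta(z)$ be the edge average of $\chi(\mu_1)\chi(\mu_2)$, where $\mu_1,\mu_2$ are the two eigenvalues. Let $\theta(z)$ be the corresponding mean on the tree.

By Lemma 1 and (4) for one edge, we can choose $\delta$ and $\eta_0\le1$ so that $\theta\ge1-\varepsilon/2$ on the closed rectangle, and all its real points are delocalized. It suffices to bound the probability that $\Theta\le1-\varepsilon$.

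*Tilting.* Changing a bounded number of potentials or pairings changes $G$ by a matrix of bounded rank and norm at most $2/\eta$. Its trace norm is $O(1/\eta)$, so $\Theta$ changes by $O(1/K)$.

For an interval $\mathcal J$, let $\tilde P$ have density proportional to $e^{-\sqrt K\operatorname{dist}(\Theta,\mathcal J)}$. This measure is invariant under relabelling. The changes just described alter its density by a factor $1+O(K^{-1/2})$. In particular, (1) holds for $\tilde P$ up to a constant.

*Claim.* Suppose $K\to\infty$ and $z\to z_0$ in the closed rectangle. Under $\tilde P$, every limit law of $\Theta$ is carried by $\{0,\theta(z_0)\}$. The value $0$ is excluded if $\operatorname{Im}z_0>0$.

To prove this, fix $n\ge2$ and consider the stars centered at $S=\{1,\dots,n\}$. By relabelling symmetry they are disjoint with probability tending to one. With the same probability they contain no loop or double edge at the center. Indeed, exchanging an offending half-edge with one at another center would make two stars meet.

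Let $\mathcal G$ be the resolvent with $S$ deleted, restricted to the set $T$ of the $nd$ neighbors. If $B$ is the $T\times S$ block of $A$, the Schur formula gives

$$
G_S^{-1}=V_S-z-B^T\mathcal GB,\qquad G_{TS}=-\mathcal GBG_S,\qquad \mathcal G=G_T-G_{TS}G_S^{-1}G_{ST}. \tag{9}
$$

All these matrices are tight. For diagonal resolvent entries use (1). For the others use $G_{xy}^2=G_{yy}(G_{xx}-G^{(y)}_{xx})$, where the superscript denotes deletion of $y$. Pass to a subsequence along which they converge in law for all $n$, jointly with $\Theta$ and the $V_j$.

By symmetry, the Ward identity and (1), the entries of $G$ between different stars have mean square $O(1/K)$. By (9), the limit of $\mathcal G$ is block diagonal, with one block per star.

Re-pairing the half-edges at $S$ shows that the law of this limit is invariant under all permutations of its $nd$ indices. It is therefore diagonal, with exchangeable entries $\gamma_{ji}$, where $j$ labels the star and $i\le d$. Resampling $V_S$ shows that the $V_j$ are uniform and independent of each other and of these entries.

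Let $x$ be the first neighbor of $j$. By (9),

$$
G^{(j)}_{xx}\to\gamma_{j1},\qquad G_{jj}^{(x)}\to\Big(V_j-z_0-\sum_{i\ge2}\gamma_{ji}\Big)^{-1}. \tag{10}
$$

The divisions involved are harmless, since $1/G_{jj}$ is tight and $G_{xx}$ has the same law as $G_{jj}$. The first relation, applied to each neighbor, shows that the $\gamma_{ji}$ do not depend on $n$. By de Finetti's theorem they are conditionally independent with a common random law $\mu$.

By relabelling symmetry, the $n$ edges in (10) are asymptotically a uniform sample of directed edges. Sample means of bounded functions therefore lie within $O(n^{-1/2})$ of the full edge averages, in $L^2$. The two quantities in (10) have the same distribution over all directed edges, as one sees by reversing each edge.

Letting $n\to\infty$ shows that $\mu$ solves (2) at $z_0$, and that $\Theta$ equals the mean computed from $\mu$. A real solution gives $0$. A complex one gives $\theta(z_0)$, by Lemma 1. This proves the claim.

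*Conclusion.* Take $\mathcal J=[1/4,1-\varepsilon]$. By the claim and compactness, $\tilde P(\operatorname{dist}(\Theta,\mathcal J)\ge\varepsilon/3)\ge1/2$ for all large $K$, uniformly in the rectangle. Hence

$$
P(\Theta\in\mathcal J)\le\big\langle e^{-\sqrt K\operatorname{dist}(\Theta,\mathcal J)}\big\rangle\le2e^{-\varepsilon\sqrt K/3}.
$$

At $\eta=\eta_0$ the same holds with $\mathcal J=[0,1-\varepsilon]$.

Multiplying $\eta$ by $q>1$ changes the quadratic form $\operatorname{Im}G$ by a factor between $1/q$ and $q$. Fix $q$ so that this moves $\Theta$ by less than $1/2$. Descending from $\eta_0$ to $\eta$ through the scales $q^j\eta$, the value of $\Theta$ cannot jump across $[1/4,1-\varepsilon]$. Summing the probabilities over these scales proves the lemma. ∎

### D. Single wavefunction: large amplitudes

Put $u_k=\sqrt N\psi_k$.

**Lemma 3.** *Let $E$ be delocalized. Uniformly over intervals $I$ of length $1/N$ sufficiently close to $E$, the average over simple graphs satisfies*

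$$
\Big\langle\sum_{\lambda_k\in I}\frac1N\sum_x|u_k(x)|^5\Big\rangle\le C.
$$

*Proof. Reductions.* Call $x$ a *peak* of $u$ if $|u(y)|\le d^{\operatorname{dist}(x,y)}|u(x)|$ for all $y$ in its component. Sites that are not peaks carry at most a fraction $\sum_{j\ge1}d^jd^{-5j}<1/2$ of $\sum|u|^5$. By symmetry, it suffices to bound $\langle\sum_k|u_k(1)|^5\rangle$ over eigenfunctions with a peak at site $1$.

Exploring the ball of radius $\frac1{10}\log_dN$ around site $1$ takes $O(N^{1/10})$ pairings. Each closes a cycle with probability $O(N^{-9/10})$. So the ball contains more than one cycle with probability $O(N^{-8/5})$. Since $|u_k(1)|^3\le N^{3/2}$, and (1) holds on every graph, this event contributes $O(N^{-1/10})$.

Let $\mathcal E_K$ be the event that the graph is simple, the ball has at most one cycle, and some $u=u_k$ with eigenvalue $\lambda\in I$ has a peak $U=|u(1)|\ge K$. We show that $P(\mathcal E_K)\le CK^{-11}$. The lemma then follows from Cauchy–Schwarz and $\langle N_I^2\rangle\le C$. We may assume that $K$ is large and $K\le\sqrt N$.

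*A path of large amplitudes.* Let $C_0=W+2d$, and let $\ell$ be the largest integer with $C_0^{2\ell+1}\le K^{1/10}$. Since $d\ge3$, one branch of the ball at site $1$ is a tree. Enter it along a path $b_0=1,b_1,\dots,b_{2\ell}$, always moving to the child with the largest $|u|$. The eigenvalue equation gives

$$
|u(b_{j-1})|\le C_0\max(|u(b_j)|,|u(b_{j+1})|).
$$

So each pair $\{b_{2j-1},b_{2j}\}$ contains a site $p_j$ with $|u(p_j)|\ge UK^{-1/10}$. Choose a child $x_j$ of $p_j$ off the path. The peak condition gives $|u(p_j)|,|u(x_j)|\le UK^{1/10}$.

The path and the edges $p_jx_j$ are specified by one of at most $C_1^\ell$ words in the half-edge labels, with $C_1=C_1(d)$. Fix the word.

*Switching.* Independently sample $\ell$ uniform half-edges, and let $c_jy_j$ be the directed edges that they start. With conditional probability at least $1/2$, their endpoints are distinct, avoid the path and the $x_j$, and carry $|u|\le\sqrt K$. The last condition fails at no more than $N/K$ sites.

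On this event, replace the edges $p_jx_j,\ c_jy_j$ by $p_jc_j,\ x_jy_j$. Replace the $j$th sampled half-edge by the one that starts $x_jy_j$. The word still locates the path, so this operation on matchings and samples can be undone. It therefore preserves probability.

Let $H'$ be the new Hamiltonian, and put $f=(H'-\lambda)u=(H'-H)u$. Let $Q=\operatorname{Im}(H'-z)^{-1}$, where $\operatorname{Re}z$ is the center of $I$ and $\eta=K/N$. Then $f=f_0+\sum_jf_j$, where $f_0$ is supported on the sites $p_j,c_j$, and $f_j$ on the edge $x_jy_j$. We have $f(x_j)=u(y_j)-u(p_j)$ and $f(y_j)=u(x_j)-u(c_j)$. Thus

$$
\tfrac12UK^{-1/10}\le\|f_j\|\le3UK^{1/10},\qquad f^TQf\le2\eta\|u\|^2=2K. \tag{11}
$$

It remains to bound the probability that a random $H'$ and $\ell$ independent uniform edges $x_jy_j$ admit some $f$ and $U\ge K$ satisfying (11). The sites $p_j,c_j$ are determined by $H'$, its half-edge labels and the word.

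*Random edges are nearly orthogonal.* Condition on a graph and potential for which the conclusion of Lemma 2 holds. Except with probability $2^\ell\varepsilon^{\ell/2}$, at least $\ell/2$ sampled edges are good. Condition on which are good and on the positions of the others. The good ones remain independent and uniform among good edges.

Let $v_x$ be column $x$ of $Q^{1/2}$. Let $\Pi$ project on the span of the $v_x$ at the sites $p_j,c_j$ and at the endpoints of the other sampled edges. Its rank is at most $4\ell$. Since $\sum_xv_xv_x^T=Q\le1/\eta$, an endpoint $x$ of a random good edge satisfies

$$
\langle\|\Pi v_x\|^2\rangle\le8\ell/K,\qquad\langle(v_x\cdot v)^2\rangle\le2\|v\|^2/K\quad\text{for each fixed }v.
$$

Link a good index $j$ to an extra index $0$ if $\|\Pi v_x\|>K^{-1/4}$ at one of its endpoints. Link two good indices if $|v_x\cdot v_{x'}|>K^{-1/4}$ for some choice of their endpoints. Given all other edges, each specified link at $j$ has probability at most $C\ell K^{-1/2}$.

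Suppose a good $j$ has no link. Take the scalar product of $Q^{1/2}f$ with $(1-\Pi)v_x$ at both endpoints of edge $j$. Using $\|v_x\|^2\le1/\delta$ on good edges and (11), we get

$$
\delta\|f_j\|\le C\sqrt K+C\ell K^{-1/4}UK^{1/10}.
$$

For large $K$ this contradicts the lower bound in (11).

So every good index has a link, and the links contain a forest with $\lceil\ell/4\rceil$ edges. For a given forest, the bounds on link probabilities multiply, as one sees by successively removing leaves other than $0$. Summing over forests and words,

$$
P(\mathcal E_K)\le2C_1^\ell\Big[Ce^{-c\sqrt K}+2^\ell\varepsilon^{\ell/2}+(C\ell^3K^{-1/2})^{\ell/4}\Big].
$$

The ratio $\ell/\ln K$ tends to a positive constant depending only on $d,W$. A sufficiently small $\varepsilon=\varepsilon(d,W)$ makes the right side $O(K^{-11})$. ∎

### E. One or two wavefunctions: Gaussian statistics

Take one or two intervals $I_a$ of length $1/N$, shrinking to delocalized energies $E_a$. Let $u=(u^a)$ be a measurable function of $H$. Assume that it is either zero or consists of eigenfunctions with $\|u^a\|^2=N$ and eigenvalues in $I_a$. Set $u=0$ on non-simple graphs.

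Pull $(V,u)$ back to the tree by a uniformly random covering map. For each $H$, this gives a law $\mathcal L_N$ invariant under all automorphisms of the tree. These laws are tight. Pass to a subsequence on which $\mathcal L_N$ converges in distribution to a random law $\mathcal L$.

Under $\mathcal L$ the potentials are independent and uniform, and $(H-E_a)u^a=0$. By Lemma 3, $\langle|u_o|^5\rangle<\infty$, where the average includes $\mathcal L$.

**Lemma 4.** *Given $\mathcal L$ and $V$, the field $u$ is centered Gaussian. The covariance of $u_x^a$ and $u_y^b$ is $\Lambda_{ab}\,\rho_{xy}(E_a)$, where $\Lambda$ depends only on $\mathcal L$.*

*Proof.* We observe $u$ through Gaussian noise. Counting shows that the information per leaf cannot decrease as the observed ball grows, while estimation theory shows that it cannot increase.

**1. Counting.** Fix $\eta>0$ and $z_a=E_a+i\eta$. Put $X^a=[\operatorname{Im}G(z_a)]^{1/2}\xi^a$, with independent standard Gaussian vectors $\xi^a$, and $Y=u+X$. Define $X,Y$ on the tree in the same way. Approximating the square root uniformly by polynomials in $H$ shows that the local law of $(V,Y)$ converges jointly with $\mathcal L_N$.

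Since $H$ determines $u$, the differential entropy of $Y$ given $H$, divided by $N$, tends to

$$
\mathsf h_*=\sum_a\Big[\tfrac12\ln(2\pi e\eta)-\int\ln|\lambda-z_a|\,d\nu(\lambda)\Big],
$$

where $d\nu$ is the density-of-states measure of the tree.

On the tree, let $\mathsf h$ denote differential entropy conditional on $(\mathcal L,V)$. Let $B_R$ and $B_R'$ be the balls of radius $R$ around a site and around an edge. Note that $|B_{R+1}|-\frac d2|B_R'|=1$. We claim

$$
\mathsf h_*\le\mathsf h(Y_{B_{R+1}})-\tfrac d2\mathsf h(Y_{B_R'})\le\tfrac d2\mathsf h(Y_{B_R'})-m\,\mathsf h(Y_{B_R}), \tag{12}
$$

the first for $R\ge0$ and the second for $R\ge1$. The second is subadditivity conditional on $Y_{B_R}$, because $B_{R+1}$ is the union of $d$ copies of $B_R'$, each containing $B_R$.

For the first, round $V$ to one of $n_V$ equal cells. Round each component of $Y$ to one of $n_Y$ intervals of equal mass under the density $\frac12e^{-|t|}$. Both numbers are powers of two, and square brackets denote rounding.

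Fix $L\ge R$. The *site pattern* is $([V]_{B_{L+1}},[Y]_{B_{R+1}})$, and the *edge pattern* is $([V]_{B_L'},[Y]_{B_R'})$. The *type* $t$ of a half-edge is the isomorphism class of its directed edge pattern, read on the covering tree. Let $\mathsf S_N$ denote Shannon entropy under the random covering map.

The matching and the rounded fields can be specified in three stages.

- Give the histogram of the tuples $(t_1,\dots,t_d)$ at the sites. There are polynomially many choices.
- Give the tuples themselves, which determine $[V]$ and $[Y]$. There are at most $e^{N\mathsf S_N(t_1,\dots,t_d)}$ choices, since randomizing the order within tuples only increases entropy.
- Give the matching, which pairs each type with its reverse. If $n_t$ half-edges have type $t$, there are at most $\prod_t\sqrt{n_t!}$ choices. By Stirling's formula this is a fraction $e^{-\frac{dN}2\mathsf S_N(t_1)+O(\ln N)}$ of all matchings.

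The matching is uniform and $[V]$ has entropy $N\ln n_V$. So the conditional Shannon entropy of $[Y]$ obeys

$$
\ln n_V+\tfrac1N\mathsf S([Y]\mid H)\le\big\langle\mathsf S_N(t_1,\dots,t_d)-\tfrac d2\mathsf S_N(t_1)\big\rangle+o(1).
$$

The two entropies on the right may be replaced by those of the site and edge patterns. Indeed, given the types, each branch of a pattern is independent and uniform in its isomorphism class. A site has $d$ such branches and an edge has two, so the corrections cancel.

Now let $N\to\infty$. The potentials contribute exactly $\ln n_V$ on the right. Cancel this term and let $L,n_V\to\infty$. Martingale convergence gives

$$
\limsup\tfrac1N\mathsf S([Y]\mid H)\le\mathsf S([Y]_{B_{R+1}}\mid\mathcal L,V)-\tfrac d2\mathsf S([Y]_{B_R'}\mid\mathcal L,V).
$$

For a vector $Z$ with $p$ coordinates, $p\ln n_Y-\mathsf S([Z])$ is the relative entropy of its rounding with respect to the rounded reference law. As $n_Y\to\infty$, it increases to $\sum_i\langle|Z_i|+\ln2\rangle$ minus the differential entropy of $Z$. Use this limit as a bound on the left, and pass to it on the right. The single-site terms cancel; they converge with $N$ because second moments are bounded. This proves (12).

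**2. The noise alone gives equality.** Consider one component of $X$. In both combinations in (12), the coefficients sum to $1-d/2$, the weighted number of sites is $1$, and the weighted number of leaves is $0$. By (3), both combinations equal $\frac12\ln(2\pi e\eta)+\operatorname{Re}\Phi(z)$, where

$$
\Phi=(1-\tfrac d2)\langle\ln g_{oo}\rangle+\tfrac d2\langle\ln\Gamma\rangle=\langle\ln g_{oo}\rangle+\tfrac d2\langle\ln(1-\Gamma_{o\to y}\Gamma_{y\to o})\rangle.
$$

Differentiating in $z$ and using symmetry,

$$
\partial_z\Phi=\Big\langle g_{oo}\Big(1+\sum_{y\sim o}\partial_z\Gamma_{y\to o}\Big)\Big\rangle-\tfrac d2\big\langle g_{oo}\,\partial_z\Gamma_{y\to o}+g_{yy}\,\partial_z\Gamma_{o\to y}\big\rangle=\langle g_{oo}\rangle.
$$

Comparison at infinity gives $\operatorname{Re}\Phi=-\int\ln|\lambda-z|\,d\nu$. So (12) holds with equalities for $X$.

Subtract these equalities from (12). The information per leaf,

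$$
\mathcal I(D)=\frac{\mathsf h(Y_D)-\mathsf h(X_D)}{|\partial D|},
$$

then satisfies

$$
\mathcal I(B_0')\le\mathcal I(B_1)\le\mathcal I(B_1')\le\mathcal I(B_2)\le\cdots. \tag{13}
$$

The numerator of $\mathcal I(D)$ is the conditional mutual information of $u_D$ and $Y_D$.

We now let $\eta\downarrow0$. Let $\mathcal S_D$ be the space of functions on $D$ whose components solve the eigenvalue equations at interior sites. Since $u_D\in\mathcal S_D$, the mutual information depends on the noise only through the restriction of the form (4) to $\mathcal S_D$.

This restriction converges in probability to $\sum_{y\in\partial D}J_y$, summed over components. The limit is positive definite, since a solution is determined by its values on the leaf edges.

The mutual information is monotone in the form and continuous under its rescaling, so it converges in probability too. It is at most half the conditional mean of the form at $u_D$. That mean is bounded in $L^2$, by Lemma 1 and $\langle|u_o|^5\rangle<\infty$.

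Hence (13) holds at $\eta=0$, where $X^a$ has covariance $\pi\rho(E_a)$. By (4), $X_D$ is now the standard Gaussian vector of the Euclidean space $(\mathcal S_D,\sum_yJ_y)$.

**3. Estimation.** We use the identity of Ref. [16]. Let $Z$ be a vector of finite second moment in a Euclidean space, and let $X$ be an independent standard Gaussian. Then the mutual information of $Z$ and $Z+X$ is $\frac12\int_0^1\langle\|Z-\hat Z_s\|^2\rangle ds$, where $\hat Z_s$ is the conditional mean of $Z$ given $\sqrt sZ+X$.

From now on put $Y=\sqrt s\,u+X$, and let $\hat u^D$ be the mean of $u_D$ given $(\mathcal L,V,Y_D)$. All leaves of a ball are equivalent, so for any one leaf $y$,

$$
\mathcal I(D)=\frac12\int_0^1\big\langle J_y(u-\hat u^D)\big\rangle\,ds.
$$

The balls in (13) can be nested so that they share a leaf edge, by moving their centers away from it along a ray. More observations can only reduce the mean square error. So the integrand is nonincreasing along the chain, and (13) forces it to be constant for almost every $s$.

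Fix such an $s>0$. By the Pythagorean theorem and positivity of $J_y$,

$$
\hat u^D|_e=\hat u^e\qquad\text{for every ball $D$ and every leaf edge $e$ of $D$.} \tag{14}
$$

Given $(\mathcal L,V)$, both sides are smooth functions of $Y_D$, which has a positive density on $\mathcal S_D$. So (14) holds at every point of $\mathcal S_D$.

**4. A functional equation.** Take for $D$ the star at $x$. By (14), $\hat u_x^D$ is a function of $(Y_x,Y_y)$ for each neighbor $y$. Since $d\ge3$, the values at $x$ and at any two neighbors vary freely on $\mathcal S_D$. So $\hat u_x^D=F_x(Y_x)$ for some function $F_x$, and $\hat u^e_x=F_x(Y_x)$ for every edge $e$ at $x$.

Put $\mathbf E=\operatorname{diag}(E_a)$. Since $\hat u^D\in\mathcal S_D$,

$$
(V_x-\mathbf E)F_x(Y_x)+\sum_{y\sim x}F_y(Y_y)=0\quad\text{whenever}\quad(V_x-\mathbf E)Y_x+\sum_{y\sim x}Y_y=0. \tag{15}
$$

Varying two neighbors in opposite directions gives $F_y'(Y_y)=F_{y'}'(Y_{y'})$ for all arguments. So every $F_y$ is affine, and its slope matrix is the same at sites of equal parity.

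The slope at $o$ is thus a function of $(\mathcal L,V)$ that is invariant under a translation of the tree by two steps. Independent potentials are ergodic under this translation. Hence all slopes equal a matrix $M$ depending only on $\mathcal L$. By (15), $M$ commutes with $\mathbf E$.

By (14), $\hat u^D-MY_D\in\mathcal S_D$ does not depend on $Y_D$, for any ball $D$. Differentiating the Gaussian convolution shows that the density $p$ of $Y_D$ satisfies $\nabla\ln p=\sqrt s\,\hat u^D-Y_D$. So $Y_D$ is Gaussian, with covariance $(1-\sqrt sM)^{-1}$ times that of $X_D$. Dividing characteristic functions shows that $u_D$ is Gaussian with a covariance of the stated form.

**5. The mean.** Let $\varphi$ be smooth and compactly supported in $(-W/2,W/2)$. Let $w$ be a continuous function of finitely many potentials on the tree. On the finite graph, let $w_x$ be its average over coverings rooted at $x$, and regard $\varphi=\varphi(V)$ as a diagonal matrix. The square of the $\mathcal L_N$-mean of $u^a_o\varphi(V_o)w$ is at most

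$$
Z_N=N^{-1}\|1_{I_a}(H)\varphi w\|^2.
$$

Replace every $V_x$ by $V_x+t\varphi(V_x)^2$, with $0\le t\le N^{-2/3}$. Each density changes by a factor $1+O(t)$, so the product law changes by $O(t\sqrt N)=o(1)$ in total variation. The entries of $\varphi w$ change by $o(1)$. Thus, uniformly in $t$,

$$
\langle Z_N\rangle=N^{-1}\big\langle\|1_{I_a}(H+t\varphi^2)\varphi w\|^2\big\rangle+o(1).
$$

We apply spectral averaging [15]. By contour integration, the average of $\varphi(H+t\varphi^2-z)^{-1}\varphi$ over $t\in\mathbb R$ with weight $1/[\pi(1+t^2)]$ equals its value $T$ at $t=-i$. This satisfies $\operatorname{Im}T\ge T^*T$, so $\|T\|\le1$. Hence

$$
\int\|1_{I_a}(H+t\varphi^2)\varphi w\|^2\frac{dt}{1+t^2}\le|I_a|\,\|w\|^2.
$$

Averaging over $0\le t\le N^{-2/3}$ gives $\langle Z_N\rangle\le CN^{-1/3}+o(1)$. So, almost surely, $u_o$ is orthogonal under $\mathcal L$ to a countable family of functions $\varphi(V_o)w$ that is dense among square-integrable functions of $V$. Its conditional mean vanishes. ∎

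### F. Correlation functions

We now prove the theorem. Covering $I$ and $I'$ by intervals of length $1/N$ and taking the worst ones reduces (6) to the case $|I|=|I'|=1/N$.

In Sec. III E, let $u$ be the eigenfunction, or the pair of different eigenfunctions, with the largest error in (6). Put $u=0$ if there is none. Let

$$
\Sigma=\sum_{\lambda_k\in I\cup I'}\frac1N\sum_x|u_k(x)|^5.
$$

By Lemma 3, $\langle\Sigma\rangle\le C$. Therefore the moments of $\mathcal L_N$ of order at most four converge in law jointly with $\mathcal L_N$.

In particular, orthonormality survives in the limit. Unless $u$ vanishes identically, the $\mathcal L$-mean of $u_o^au_o^b$ is $\delta_{ab}$. Lemma 4 then gives $\Lambda_{ab}=\delta_{ab}/\nu(E_a)$.

By Wick's formula, the fourth moments are exactly $a(r)$ for one eigenfunction and $b(r)$ for two. This holds for every subsequential limit, so the largest error tends to zero in probability. So does the sum of the errors, since $N_{I\cup I'}$ is tight.

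By Hölder's inequality this sum is at most $N_{I\cup I'}^2(\Sigma^{4/5}+C)$. That quantity is bounded in $L^{9/8}$, because all moments of $N_{I\cup I'}$ are bounded. Hence the mean of the sum tends to zero, which is (6).

It remains to bound the denominators in (7). Let $\operatorname{Re}z$ be the center of $I$, and let $\eta=|I|/(2L)$. Apply Lemma 2 with $\varepsilon=1/5$. If $N\eta$ is large, then $\operatorname{Tr}\operatorname{Im}G\ge\delta N/2$ with probability close to one.

By (1), levels outside $I$ contribute at most $2N/(WL)$ to this trace on average. Each level inside contributes at most $1/\eta$. Choose $L$ large and then $K_*$ large. Then $N_I\ge\delta N\eta/4\ge2$ with probability at least $3/4$, also after conditioning on a simple graph. The same holds for $I'$.

So the denominators are at least $cN|I|$ and $cN^2|I||I'|$, and (7) follows from (6). ∎

## IV. Summary

For box-distributed disorder and fixed degree $d\ge3$, we have proved the relations of Ref. [1] between eigenfunction correlations on RRG and on the Bethe lattice, at every delocalized energy. The findings are as follows.

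- The self-consistency equation has a unique non-real solution in the delocalized phase, and this phase is an open set of energies.
- Given the potential, eigenfunctions multiplied by $\sqrt N$ are locally Gaussian as $N\to\infty$, with covariance $\rho_{xy}/\nu$. Two different eigenfunctions are conditionally independent.
- Wick's formula then gives $\alpha(r)$ and $\beta(r)$, including the factor $3$ in the IPR.

The limit $N\to\infty$ is taken at fixed disorder, energies and distance, and no rate is obtained. We have not addressed the near-critical asymptotics of the Bethe-lattice averages, which Ref. [1] takes from earlier work. Nor have we addressed its results on the critical point, the localized phase, the return probability or the level statistics.
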